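# A short proof of a corrected limit theorem for additivity tests based on internalized marginal integration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette, von Lieres und Wilkau and Sperlich (2001) state the asymptotic normality of four statistics for testing additivity, under the null hypothesis and under fixed alternatives. We show that their theorem is false as printed, and give a short proof of a corrected version for all four statistics and all dimensions. The smoothness, moment and bandwidth assumptions are the original ones. The kernels have to be corrected at the boundary of the support, and for three of the statistics the constants are expressed through the limit of the ratio of the two bandwidths. The rates of convergence are unchanged, but several centerings and variances are not. The proof expands each statistic in the empirical measure and bounds all remainders by one spanning tree estimate.

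AMS Subject Classification: 62G10, 62G20

Keywords: marginal integration, test of additivity, von Mises expansion.

# 1 Introduction

An additive structure makes multivariate regression easier to estimate and to interpret, and many tests of this structure have been proposed. Gozalo and Linton (2001) and Dette and von Lieres (2001) based such tests on the classical marginal integration estimator. Dette, von Lieres und Wilkau and Sperlich (2001), abbreviated DLS, used instead the internalized estimator of Kim, Linton and Hengartner (1999). Their Theorem 1 gives the limit laws of four statistics $T_{1n},\dots,T_{4n}$. Its proof is written out for $T_{4n}$ in dimension two and estimates a long list of multiple sums one at a time. Debbarh and Viallon (2008) also proceed term by term for a related statistic with censored data.

That theorem cannot be proved as printed. Apart from misprints, the following changes are involved.

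1. The kernels must be corrected at the boundary. Otherwise the normalized statistic $T_{4n}$ can diverge under the null hypothesis.
2. The null variances of $T_{1n},T_{2n},T_{3n}$ contain additional terms involving the regression function, unless this function vanishes or the ratio $h/g$ of the bandwidths tends to zero. The centerings change accordingly.
3. Under alternatives, the printed variances belong to statistics with the true design density in the denominators. Estimating the density changes them, and the centerings also acquire further terms.

We prove the theorem in this corrected form. With boundary kernels, the null limit of $T_{4n}$ is exactly the printed one.

The proof rests on one observation. Up to a negligible error, each statistic is a polynomial in the centered empirical measure, and the kernels in each monomial are arranged along a tree. A single lemma then removes all monomials of degree three or more, whatever their form. It remains to calculate the quadratic part under the null hypothesis and the linear part under alternatives.

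The ingredients have a history. Expansions in the empirical measure are due to von Mises (1947), and Aït-Sahalia, Bickel and Stoker (2001) used a second order expansion for kernel goodness-of-fit tests. Bounding moment diagrams by spanning trees is a familiar device, for instance for subgraph counts in geometric graphs (Penrose 2003). Delyon and Portier (2016) expanded the reciprocal of a density estimate and showed that estimating the density cancels design noise in weighted averages. Linton and Jacho-Chávez (2010) studied the effect of the density estimate on the limit law of the internalized smoother. The first of these two effects underlies change 3, and the second underlies change 2. Beyond textbook facts we use only the central limit theorem of Hall (1984).

Section 2 defines the estimators and Section 3 states the theorem. Section 4 gives counterexamples to the printed version, and the proof is in the Appendix. References to DLS are to the version of May 10, 2001.

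# 2 Marginal Integration and Additive Models

We observe $n$ independent copies of $(X,Y)$ with

$$Y=m(X)+\sigma(X)\varepsilon .$$

Here $X$ has density $f$ on $Q=[0,1]^d$, $d\ge2$, and $\varepsilon$ is independent of $X$ with mean 0 and variance 1. The index $-\alpha$ deletes coordinate $\alpha$, and $f_{-\alpha}$ is the density of $X_{-\alpha}$. Put

$$m_0(x)=\sum_{\alpha=1}^d\int m(x_\alpha,t_{-\alpha})f_{-\alpha}(t_{-\alpha})\,dt_{-\alpha}-(d-1)\int mf,\qquad \Delta=m-m_0 .$$

Then $m$ is additive if and only if $\Delta=0$. (The last sign in $m_0$ is misprinted in DLS.) Throughout, $C$ denotes constants not depending on $n$.

### 2.1 Kernels

Let $K$ on $\mathbb R$ and $L$ on $\mathbb R^d$ be bounded, compactly supported kernels of order $r>d$, with $L$ symmetric. We set

$$K_h(s,t)=h^{-1}K\Big(\frac{t-s}{h}\Big),\qquad L_g(x,x')=g^{-d}L\Big(\frac{x'-x}{g}\Big),$$

except when the first argument is within $Ch$, respectively $Cg$, of the boundary. There we allow any measurable modification with the following property.

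*(B) The kernels are bounded by $Ch^{-1}$ and $Cg^{-d}$, and vanish when their arguments are more than $Ch$ and $Cg$ apart. Integration in the second argument, over $[0,1]$ and $Q$, reproduces polynomials of degree less than $r$.*

One-sided kernels of order $r$ provide such modifications; see Gasser, Müller and Mammitzsch (1985). For vector arguments, $K_h$ is the product over the coordinates. By Taylor's formula, smoothing a $C^r$ function produces a uniform error $O(h^r)$, respectively $O(g^r)$.

### 2.2 Formal Definition

Let $\hat f(x)=n^{-1}\sum_iK_h(x,X_i)$, and define $\hat f_{-\alpha}$ in the same way from the $X_{i,-\alpha}$. (Reflecting the kernel in $\hat f_{-\alpha}$ would not affect the proof.) The internalized estimators are

$$\hat m^I(x)=\frac1n\sum_i\frac{L_g(x,X_i)Y_i}{\hat f(X_i)},\qquad
\hat m^I_\alpha(x_\alpha)=\frac1n\sum_i\frac{K_h(x_\alpha,X_{i\alpha})\hat f_{-\alpha}(X_{i,-\alpha})Y_i}{\hat f(X_i)},$$

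and the additive fit is $\hat m_0^I=\sum_\alpha\hat m_\alpha^I-(d-1)\bar Y$.

DLS describe $\hat m^I$ only in words. We give $L$ the bandwidth $g$, as their normalization requires, and use the only density estimate they define. Section 4.2 shows that the printed theorem also fails for the other natural readings.

# 3 Testing Additivity

With $\hat e_i=Y_i-\hat m_0^I(X_i)$ and $\hat D_i=\hat m^I(X_i)-\hat m_0^I(X_i)$, the statistics are

$$T_{1n}=\frac1n\sum_i\hat D_i^2,\qquad T_{2n}=\frac1n\sum_i\hat e_i\hat D_i,\qquad T_{3n}=\frac1n\sum_i\{\hat e_i^2-(\hat e_i-\hat D_i)^2\},$$

$$T_{4n}=\frac1{n(n-1)}\sum_{i\ne l}L_g(X_i,X_l)\hat e_i\hat e_l .$$

The last one is of the type introduced by Zheng (1996). Note that $T_{3n}=2T_{2n}-T_{1n}$.

### 3.1 Theoretical Results

The assumptions are those of DLS.

*(A1) $f\in C^r(Q)$ and $\inf_Qf>0$.*

*(A2) $m\in C^r(Q)$.*

*(A3) $\sigma$ is continuous on $Q$ and $\inf_Q\sigma>0$.*

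*(A4) $E\varepsilon^4<\infty$.*

*(A5) $nh^{2r}=O(1)$, $\ nh^{d+r}/\log n\to\infty$, $\ ng^d\to\infty$, $\ ng^{2r}\to0$, $\ g^d/h^2\to0$.*

To describe the constants for $j\le3$, suppose that $h/g\to\tau\in[0,\infty]$. Every subsequence has a further subsequence on which this holds. Write $K^{[\tau]}(v)=\tau^{-d}\prod_\alpha K(v_\alpha/\tau)$ and $\Lambda_n=L-L*K^{[h/g]}$, and let

$$\Lambda=0\ \ (\tau=0),\qquad \Lambda=L-L*K^{[\tau]}\ \ (0<\tau<\infty),\qquad \Lambda=L\ \ (\tau=\infty).$$

With $\check\Lambda(v)=\Lambda(-v)$, define

$$(A_1,B_1,\Gamma_1)=(L*L,\ L*\Lambda,\ \Lambda*\check\Lambda),\qquad (A_2,B_2,\Gamma_2)=(L,\ \Lambda/2,\ 0),$$

$$(A_3,B_3,\Gamma_3)=2(A_2,B_2,\Gamma_2)-(A_1,B_1,\Gamma_1),\qquad c_j=A_j(0)\int\sigma^2+\Gamma_j(0)\int m^2 .$$

For a function $\psi$ on $Q$ put $\psi^{(\alpha)}(x_\alpha)=\int(\psi f)(x_\alpha,t_{-\alpha})\,dt_{-\alpha}$ and

$$p(\psi)(x)=\sum_\alpha\frac{f_{-\alpha}(x_{-\alpha})}{f(x)}\psi^{(\alpha)}(x_\alpha)-(d-1)\int\psi f,$$

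$$q(\psi)(x)=2\sum_\alpha\int(\psi f)(t)\,m(t_\alpha,x_{-\alpha})\,dt-2(d-1)\,m(x)\int\psi f .$$

Finally, let $(k_1,k_2,k_3,k_4)=(2,1,0,0)$. Set $\psi_j=\Delta$ and $\gamma_j=1$ for $j\le3$, and $\psi_4=\Delta f$, $\gamma_4=2$.

**Theorem 1** *Assume (A1)–(A5) and (B). For $j\le3$ assume also that $h/g\to\tau\in[0,\infty]$.*

(i) *If $\Delta=0$, there are constants $\beta_{jn}$ such that*

$$ng^{d/2}(T_{jn}-\beta_{jn})\xrightarrow{D}N(0,\lambda_j^2),\qquad j=1,\dots,4.$$

*Here $\beta_{4n}=0$ and $\lambda_4^2=2\int\sigma^4f^2\int L^2$. For $j\le3$ we have $\beta_{jn}=(c_j+o(1))/(ng^d)$ and*

$$\lambda_j^2=2\int\sigma^4\int A_j^2+4\int\sigma^2m^2\int B_j^2+2\int m^4\int\Gamma_j^2 .$$

(ii) *If $\Delta\not\equiv0$, there are constants $\beta'_{jn}$ such that*

$$\sqrt n\,(T_{jn}-M_j^2-\beta'_{jn})\xrightarrow{D}N(0,\mu_j^2),\qquad j=1,\dots,4,$$

*where $M_j^2=\int\Delta\psi_jf$ and*

$$\mu_j^2=4\int\sigma^2\{\psi_j-p(\psi_j)\}^2f+\operatorname{Var}\big[\{\gamma_j\Delta\psi_j-q(\psi_j)\}(X)\big].$$

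*The centerings satisfy $\beta'_{4n}=O(h^r)$ and*

$$\beta'_{jn}=\frac{c_j+k_j\Lambda_n(0)\int\Delta m+o(1)}{ng^d}+O(h^r),\qquad j\le3 .$$

For $\tau=0$, all the constants in (i) reduce to those of DLS. Part (ii) shows that $\mu_1=\mu_2=\mu_3$. The terms $O(h^r)$ can be omitted if $nh^{2r}\to0$. DLS use this stronger condition in their equation (A.38), although (A5) does not imply it.

DLS center (i) at $E T_{jn}$. As $K$ changes sign, $\hat f$ can vanish, and we do not assume that this expectation exists. If the denominators are truncated below at $\frac12\inf f$, one may take $\beta_{jn}=ET_{jn}$; see the remark after Lemma 2.

# 4 Comparison with the Original Statement

This section is not used in the proof of Theorem 1.

### 4.1 The boundary

Let $d=2$, $r=4$, $f=m=\sigma=1$, $h=n^{-1/7}$ and $g=n^{-1/4}$. Take $K(t)=\frac{15}{32}(1-t^2)(3-7t^2)$ on $[-1,1]$ and $L=K\otimes K$, without boundary correction. Then (A1)–(A5) and the null hypothesis hold.

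The function $F(t)=\int_{-\infty}^tK$ is at least $1/2$ for $t\ge0$, so $E\hat f\ge1/4$ on $Q$. Lemmas 1 and 2 of the Appendix therefore still apply, and give

$$T_{4n}=\iint L_g(x,x')b_0(x)b_0(x')\,dx\,dx'+O_P(n^{-1/2}).$$

Here $b_0$ is the term of degree zero in the error of the additive fit. Direct substitution gives $b_0(x)=\omega(x_1)+\omega(x_2)$, where

$$\omega(t)=\varphi\Big(\frac th\Big)+\varphi\Big(\frac{1-t}h\Big),\qquad\varphi(s)=\int_0^\infty\frac{K(v-s)}{F(v)}\,dv-1 .$$

The function $\varphi$ is Lipschitz, vanishes for $s\ge2$, and has $\varphi(0)=\log2-1\ne0$. Hence the double integral equals $\int b_0^2+O(g)=4h\int_0^\infty\varphi^2+o(h)$. It follows that $ng\,T_{4n}\to\infty$ in probability, contrary to the printed theorem.

### 4.2 The null hypothesis

For $j\le3$, DLS print only the first of the three summands of $\lambda_j^2$. If $\tau>0$, then $\Lambda\ne0$. Otherwise the Fourier transform of $K$ would equal 1 near the origin, hence everywhere by analyticity, which is impossible. So $B_2$ and $\Gamma_1=-\Gamma_3$ are nonzero, and the printed variances are too small whenever $m\not\equiv0$.

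For $d=2$, (A5) forces $\tau=\infty$, and for example

$$\lambda_1^2=2\int(\sigma^2+m^2)^2\int(L*L)^2 .$$

The choice $d=3$, $r=4$, $L=K^{\otimes3}$, $g=h=n^{-2/15}$ also satisfies (A5), with $\tau=1$. In this counterexample it is irrelevant which of the two kernels and bandwidths are used in the numerator and denominator of $\hat m^I$.

### 4.3 Fixed alternatives

In place of $q(\psi_j)$, DLS print

$$q_j(\psi_j)=q(\psi_j)+m\Big\{2\sum_\alpha\frac{f_{-\alpha}}{f}\psi_j^{(\alpha)}-k_j\Delta\Big\}.$$

This is correct if $f(X_i)$ replaces $\hat f(X_i)$ in the denominators. Our proof then applies with $\rho=1/f$, the subtracted integrals in (A.4) and (A.5) below disappear, and $q$ becomes $q_j$ in (A.10).

For the actual statistics the printed formula is wrong. Let $d=2$, $a(t)=2t-1$, $0<\theta<1$, and

$$f=1+\theta a(x_1)a(x_2),\qquad m=a(x_1)a(x_2)+\zeta .$$

Then $\Delta=a(x_1)a(x_2)+\theta/9$, and $\mu_j^2$ does not depend on the constant $\zeta$. On the line $x_2=1/2$ the function $\Delta$ is constant, while up to additive constants

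$$p(\Delta)=\tfrac13\theta\,a(x_1)^2,\qquad p(\Delta f)=\tfrac13(2\theta+\theta^3/9)\,a(x_1)^2 .$$

The printed variance is thus a quadratic polynomial in $\zeta$ with leading coefficient $\operatorname{Var}[\{2p(\psi_j)-k_j\Delta\}(X)]>0$. For each $j$, it agrees with $\mu_j^2$ for at most two values of $\zeta$.

# 5 Appendix: Proof of Theorem 1

Write $z=(x,\varepsilon)$, $u=\sigma(x)\varepsilon$, $y=m(x)+u$ and $\langle z\rangle=1+|\varepsilon|$, with primes for a second point. Let $P$ be the law of $Z=(X,\varepsilon)$, let $P_n$ be the empirical measure, and put $\nu=P_n-P$.

A nonnegative function $\kappa$ on $Q^2$ is called an *$N$-kernel* if $\kappa\le CN$ and its integrals in either argument are bounded by $C$. Thus $|L_g|$ is a $g^{-d}$-kernel, and $|K_h|$ acting on $\ell$ coordinates is an $h^{-\ell}$-kernel. The composition $\int\kappa(x,t)\kappa'(t,x')\,dt$ of an $N$-kernel and an $N'$-kernel is a $\min(N,N')$-kernel.

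Fix a finite tree and a set $S$ of $k$ of its vertices. A *term of degree $k$* is an integral

$$V=\int H\prod_{v\in S}d\nu(z_v)\prod_{v\notin S}dP(z_v),\qquad
|H|\le C\prod_v\langle z_v\rangle^{a_v}\prod_{\text{edges }vw}\kappa_{vw}(x_v,x_w),\tag{A.1}$$

where $a_v\ge0$, $\sum a_v\le2$, and the $\kappa_{vw}$ are $N$-kernels with $1\le N\le Cn$.

**Lemma 1** (a) *For $k\ge1$,*

$$\operatorname{Var}V\le\frac Cn\Big(\frac Nn\Big)^{k-1},\qquad|EV|\le C\Big(\frac Nn\Big)^{\lceil k/2\rceil},$$

*and $EV=0$ if $k=1$.*

(b) *Suppose that one edge has an endpoint outside $S$, or that its kernel vanishes on the diagonal. Then the bound for $EV$ needs $\kappa_{vw}\le CN$ only on the other edges.*

*Proof.* For a labelling $i:S\to\{1,\dots,n\}$, let $\xi(i)$ be the integral (A.1) with $\delta_{Z_{i(v)}}-P$ in place of $\nu$ at each $v\in S$. Then $V=n^{-k}\sum_i\xi(i)$.

Multiply out the factors $\delta-P$ in $E\xi(i)$ or $E\xi(i)\xi(i')$. Each summand is an integral, with respect to copies of $P$, over a graph formed from one or two copies of the tree by gluing some vertices with equal labels. Suppose the gluing reduces the number of vertices by $J$. A spanning forest then omits $J-1$ edges if two copies have been joined, and $J$ edges otherwise. Bound the omitted edges by $CN$ and integrate the forest leaf by leaf. Since $f$ is bounded and the powers of the errors total at most four, the summand is $O(N^{J-1})$, respectively $O(N^J)$.

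Now $E\xi(i)=0$ if some label occurs only once. Otherwise $i$ has $\ell\le k/2$ distinct labels and $J\le k-\ell$. There are $O(n^\ell)$ such labellings, and they contribute $O((N/n)^{k-\ell})$ to $EV$. In case (b), the special edge either can be placed in the spanning tree, or has become a loop on which the integrand vanishes.

Likewise, $\operatorname{Cov}(\xi(i),\xi(i'))=0$ unless $i$ and $i'$ share a label and no label occurs only once in the pair. The pair then has $\ell\le k$ distinct labels, and $J\le2k-\ell$. If the copies are not joined, then $J\le2k-\ell-1$, because one gluing along a shared label is unused. The same count applies to $E\xi(i)E\xi(i')$. So the covariance is $O(N^{2k-\ell-1})$, and these $O(n^\ell)$ pairs contribute $O(n^{-1}(N/n)^{2k-\ell-1})$ to the variance. □

From now on $N=g^{-d}+h^{-d}$ and $s_n=1/(ng^{d/2})$. Assumption (A5) gives

$$\frac1{nh^d}=o(h^r),\quad h^r+g^r=O(n^{-1/2}),\quad\frac Nn=\frac1{ng^d}+o(n^{-1/2}),\quad\frac1{nh}=o(s_n),\quad s_n=o(n^{-1/2}).\tag{A.2}$$

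Let $\bar f=E\hat f=f+O(h^r)$ and $\bar f_{-\alpha}=E\hat f_{-\alpha}=f_{-\alpha}+O(h^r)$. Define $\tilde m$ and $\tilde m_0$ like $\hat m^I$ and $\hat m^I_0$, with $1/\hat f$ replaced by the truncated geometric series

$$\rho=\sum_{s=0}^{19}\frac{(\bar f-\hat f)^s}{\bar f^{\,s+1}} .$$

Put $e=y-\tilde m_0(x)$, $D=\tilde m-\tilde m_0$ and $L_g^\circ(x,x')=L_g(x,x')1\{x\ne x'\}$, and let

$$T_1^*=\int D^2dP_n,\quad T_2^*=\int eD\,dP_n,\quad T_3^*=2T_2^*-T_1^*,\quad T_4^*=\iint L_g^\circ\,e\,e'\,dP_n\,dP_n .$$

**Lemma 2** *We have $T_{jn}=T_j^*+O_P(n^{-2})$ for $j\le3$, and $\frac{n-1}nT_{4n}=T_4^*+O_P(n^{-2})$.*

*Proof.* Given $X_i$, the summands of $\hat f(X_i)$ have size and variance $O(h^{-d})$, and the $i$th contributes $o(n^{-1/2})$. By Bernstein's inequality,

$$\Pr\Big(\max_i|\hat f-\bar f|(X_i)>n^{-1/4}\Big)\le2n\exp(-\sqrt n\,h^d/C).$$

This decays faster than any power of $n$, since $\sqrt n\,h^d\ge nh^{d+r}/C$. Outside this event, $|1/\hat f-\rho|\le Cn^{-5}$ at all $X_i$. Both $h^{-d}$ and $g^{-d}$ are $O(n)$. The fits at the $X_i$ are therefore $O(n)\int|y|\,dP_n$, and they change by $O(n^{-4})\int|y|\,dP_n$. Hence the statistics change by $O(n^{-2})\int y^2dP_n$. □

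If the denominators are truncated below at $\frac12\inf f$, all the statistics are at most $n^C\int y^2dP_n$ on the exceptional event, which depends only on the design. The error bounds then hold in $L^1$ as well.

It now suffices to study $T_j^*$. Substitute $P_n=P+\nu$ everywhere and multiply out. Each new integration variable is attached to one earlier variable by one kernel, which is a constant in the case of $\bar Y$. Thus $T_j^*$ is a sum of a fixed number of terms (A.1). For the two fits we get

$$\tilde m-m=b+\eta+(\text{degree}\ge2),\qquad\tilde m_0-m_0=b_0+\eta_0+(\text{degree}\ge2).\tag{A.3}$$

By (B), the deterministic functions $b$ and $b_0$ are uniformly $O(h^r+g^r)$. The linear parts are $\eta(x)=\int w(x,z')\,d\nu(z')$ and $\eta_0(x)=\int w_0(x,z')\,d\nu(z')$, where $w_0=\sum_\alpha w_\alpha-(d-1)y'$ and

$$w(x,z')=\frac{L_g(x,x')y'}{\bar f(x')}-\int L_g(x,t)\frac{mf}{\bar f^2}(t)K_h(t,x')\,dt,\tag{A.4}$$

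$$\begin{aligned}w_\alpha(x,z')={}&K_h(x_\alpha,x'_\alpha)\frac{\bar f_{-\alpha}}{\bar f}(x')\,y'-\int K_h(x_\alpha,t_\alpha)\frac{\bar f_{-\alpha}mf}{\bar f^2}(t)K_h(t,x')\,dt\\&+\int K_h(x_\alpha,t_\alpha)\frac{mf}{\bar f}(t)K_h(t_{-\alpha},x'_{-\alpha})\,dt .\end{aligned}\tag{A.5}$$

Consequently $|w|/\langle z'\rangle$ is bounded by a $g^{-d}$-kernel, and $|w_0|/\langle z'\rangle$ by an $h^{-1}$-kernel.

**Proof of Theorem 1 (i) [null hypothesis]:**

Let $T_j^0$ be $T_j^*$ with $e_0=e-\Delta$ and $D_0=D-\Delta$ in place of $e$ and $D$. Thus

$$e_0=u-(\tilde m_0-m_0),\qquad D_0=(\tilde m-m)-(\tilde m_0-m_0).$$

We prove assertion (i) for $T_j^0$ and *arbitrary* $m$, since this is needed again in (ii). Under the null hypothesis, $T_j^0=T_j^*$.

*Step 1: reduction to a quadratic form.* Call a term negligible if its standard deviation is $o(s_n)$ and its mean is $o(1/(ng^d))$. For $j=4$ we require the mean to be $o(s_n)$. In that case Lemma 1(b) applies to the edge $L_g^\circ$, so that $N$ can be replaced by $h^{-d}$ in all bounds for means. Note also that a term vanishes if it contains $u$ at a vertex integrated against $P$. Lemma 1 and (A.2) show that three classes of terms are negligible.

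- *Terms of degree at least 3.* The standard deviation is $O(n^{-1/2}N/n)$ and the mean is $O((N/n)^2)$.
- *Terms containing $b$ or $b_0$.* These are $n^{-1/2}$ times terms (A.1), so the standard deviation is $O(1/n)$. In degree at least 1 the mean is $O(n^{-1/2}N/n)$. A nonzero term of degree 0 contains two such factors and is $O(1/n)$.
- *The remaining terms of degree 2 that contain $\eta_0$.* These are $\int\eta\eta_0\,dP$, $\int\eta_0^2\,dP$ and $\int u\eta_0\,d\nu$, and for $j=4$ the analogues of the last two with $L_g^\circ$ between the factors. After the $P$-integrations, each has the form $\iint H\,d\nu\,d\nu$ with $|H|\le Ch^{-1}\langle z\rangle\langle z'\rangle$. Apply Lemma 1 to $hH$ with $N=1$: mean and standard deviation are $O(1/(nh))$.

Only $\int\eta^2dP$, $\int u\eta\,d\nu$ and $\iint L_g^\circ uu'\,d\nu\,d\nu$ are left. Up to negligible terms, therefore, $T_j^0=\iint H_j\,d\nu\,d\nu$, where

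$$H_1=\int w(t,z)w(t,z')f(t)\,dt,\qquad H_2=\tfrac12\{u\,w(x,z')+u'w(x',z)\},$$

$$H_3=2H_2-H_1,\qquad H_4=\tfrac12\{L_g^\circ(x,x')+L_g^\circ(x',x)\}uu' .$$

Each $H_j$ is symmetric and satisfies

$$|H_j|\le\langle z\rangle\langle z'\rangle\,\kappa(x,x')\quad\text{for some }g^{-d}\text{-kernel }\kappa.\tag{A.6}$$

*Step 2: the constants.* We claim that, for independent $Z,Z'$,

$$2g^dEH_j^2(Z,Z')\to\lambda_j^2,\qquad g^dEH_j(Z,Z)\to c_j,\tag{A.7}$$

with $c_4=0$. For $j=4$ this follows from the substitution $x'=x+gv$. Let $j\le3$. By continuity, (A.4) gives

$$g^dw\big(x,(x+gv,\varepsilon')\big)=\frac{L(v)\sigma(x)\varepsilon'+\Lambda_n(v)m(x)}{f(x)}+o(1)\langle z'\rangle,\tag{A.8}$$

locally uniformly in $v$ and in $x$ in the interior of $Q$.

If $\tau<\infty$, then $w$ vanishes for $|v|>C$, and $\Lambda_n\to\Lambda$ in $L^2$. If $\tau=\infty$, the contribution to $H_j$ of the integral in (A.4) satisfies (A.6) with an $h^{-d}$-kernel. As $g/h\to0$, it does not affect (A.7). After deleting this integral, $w$ again vanishes for $|v|>C$, and (A.8) holds with $\Lambda=L$ in place of $\Lambda_n$.

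Insert (A.8) into $H_j$, and evaluate $f,m,\sigma$ at $x$. For interior $x$ we find, in $L^2$ with respect to $(v,\varepsilon,\varepsilon')$,

$$g^dH_j\big((x,\varepsilon),(x+gv,\varepsilon')\big)\to\frac{A_j(v)\sigma^2\varepsilon\varepsilon'+B_j(v)\sigma m\varepsilon+B_j(-v)\sigma m\varepsilon'+\Gamma_j(v)m^2}{f}.$$

The four summands are orthogonal, so dominated convergence in $x$ gives the first limit in (A.7). Similarly, (A.8) yields

$$g^dEH_1(Z,Z)\to\int L^2\int\sigma^2+\int\Lambda^2\int m^2,\qquad g^dEH_2(Z,Z)\to L(0)\int\sigma^2,$$

which is the second.

*Step 3: asymptotic normality.* Let $\bar H$ be $H_j$ centered in both arguments. It also satisfies (A.6), and $|\bar H-H_j|\le C\langle z\rangle\langle z'\rangle$. We have

$$\iint H_j\,d\nu\,d\nu=\frac1{n^2}\sum_i\bar H(Z_i,Z_i)+\frac2{n^2}\sum_{i<l}\bar H(Z_i,Z_l).$$

The first sum has variance $O(n^{-3}g^{-2d})=o(s_n^2)$. Its mean is $(c_j+o(1))/(ng^d)$, and it is 0 for $j=4$.

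For the second sum we use Theorem 1 of Hall (1984). Let $\bar H=\bar H_n$ be a symmetric, square integrable kernel with $E\bar H(z,Z)=0$, and put $G(z,z')=E\bar H(Z,z)\bar H(Z,z')$. If

$$\frac{EG^2(Z,Z')+n^{-1}E\bar H^4(Z,Z')}{\{E\bar H^2(Z,Z')\}^2}\to0,$$

then $\sum_{i<l}\bar H(Z_i,Z_l)$ is asymptotically normal with mean 0 and variance $\frac12n^2E\bar H^2$.

In our case $G$ satisfies (A.6) by composition, so $EG^2=O(g^{-d})$. Moreover $E\bar H^4=O(g^{-3d})$. By (A.7), $2g^dE\bar H^2\to\lambda_j^2$, which is positive because $\int A_j=\int L=1$. The ratio is thus $O(g^d+1/(ng^d))\to0$.

This proves (i), with $\beta_{jn}=ET_j^0$ for $j\le3$. It also shows that $ET_4^0=o(s_n)$.

**Proof of Theorem 1 (ii) [fixed alternatives]:**

By the first part, $T_j^0-ET_j^0=O_P(s_n)=o_P(n^{-1/2})$. It remains to treat $R_j=T_j^*-T_j^0$, that is,

$$R_j=\int\Delta\{\Delta+(2-k_j)u+k_j(\tilde m-m)-2(\tilde m_0-m_0)\}\,dP_n\qquad(j\le3),$$

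$$R_4=\iint L_g^\circ(x,x')\{\Delta(x)\Delta(x')+\Delta(x)e_0(z')+e_0(z)\Delta(x')\}\,dP_n\,dP_n .$$

*Step 1: the mean.* By (A.3) and (B), the part of degree 0 is $M_j^2+O(h^r+g^r)$. Terms of degree 1 have mean zero. By Lemma 1, including part (b), the terms of higher degree have mean $O(1/(nh^d))=o(h^r)$, except those arising from $k_j\int\Delta(\tilde m-m)\,d\nu$.

Among these, the terms of degree at least 3 have mean $o(1/(ng^d))$. The term of degree 2 is $k_j\int\Delta\eta\,d\nu$. By (A.8) with $v=0$, its mean is

$$\frac{k_j}n\{E\,\Delta(X)w(X,Z)+O(1)\}=\frac{k_j\Lambda_n(0)\int\Delta m+o(1)}{ng^d}.$$

Since $g^r+s_n=o(n^{-1/2})$, we obtain $ET_j^*=M_j^2+\beta'_{jn}+o(n^{-1/2})$ with $\beta'_{jn}$ as stated.

*Step 2: the fluctuation.* By Lemma 1, terms of degree at least 2, and terms containing $b$ or $b_0$, have variance $o(1/n)$. Hence $R_j-ER_j=\int I_{jn}\,d\nu+o_P(n^{-1/2})$, where

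$$I_{jn}(z)=\Delta^2(x)+(2-k_j)\Delta(x)u+\int(\Delta f)(t)\,(k_jw-2w_0)(t,z)\,dt\qquad(j\le3),$$

$$I_{4n}(z)=2\chi_n(x)\{\Delta(x)+u\}-2\int(\chi_nf)(t)\,w_0(t,z)\,dt .$$

Here $\chi_n(x)=\frac12\int\{L_g(x,t)+L_g(t,x)\}(\Delta f)(t)\,dt$. These functions are uniformly bounded and converge to $\Delta f$ locally uniformly in the interior of $Q$.

Let $\phi_n$ be any sequence converging in this way to a continuous function $\psi$. For interior $x$, the kernels in (A.4) and (A.5) act as approximate identities, and therefore

$$\begin{aligned}\int(\phi_nf)(t)\,w(t,z)\,dt&\to\psi(x)\{y-m(x)\},\\
\int(\phi_nf)(t)\,w_\alpha(t,z)\,dt&\to\frac{f_{-\alpha}}{f}(x)\,\psi^{(\alpha)}(x_\alpha)\{y-m(x)\}+\int(\psi f)(t)\,m(t_\alpha,x_{-\alpha})\,dt .\end{aligned}\tag{A.9}$$

The left sides are bounded by $C\langle z\rangle$, so the convergence also holds in $L^2(P)$. Summing over $\alpha$ shows that the corresponding limit for $w_0$ is $p(\psi)u+\frac12q(\psi)$. Thus

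$$I_{jn}\to I_j=2u\{\psi_j-p(\psi_j)\}+\gamma_j\Delta\psi_j-q(\psi_j)\quad\text{in }L^2(P).\tag{A.10}$$

It follows that $\sqrt n\,(T_j^*-ET_j^*)=\sqrt n\int I_j\,d\nu+o_P(1)$. Since $\operatorname{Var}I_j(Z)=\mu_j^2$, the classical central limit theorem completes the proof. □
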